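# Doubly Exponential Complexity of a Penalized Smoothing Newton Method for $P_0$ Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

We determine the worst-case iteration count of the smoothing Newton method of Li and Che on linear complementarity problems with a $P_0$-matrix. For every choice of its parameters, all $n\ge 8$, and all large integers $m$, we construct a problem with $n$ variables, matrix entries in $\{0,\pm1\}$, and constant vector $(m,1,\ldots,1)^\top$. The method converges quadratically to the unique solution, yet needs more than $m^{2^{n-8}}$ iterations to bring its merit function down to $1$. This happens from every starting point whose entries are at most $m^{2^{n-8}}$ in absolute value, including the solution itself. The bound persists for inexact directions and for any step sizes in $(0,1]$ that keep the merit function below its initial value. A second family, with suitable starting points, gives the same bound for every positive nonincreasing sequence of smoothing parameters. We also prove an upper bound for all $P_0$-matrices with the same order of exponent, and show that one regularization term reduces the exponent from $O(2^n)$ to $O(n)$.

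## 1. Introduction

Given smooth mappings $F,G:R^n\to R^n$ and a polyhedral cone $\mathcal K=\{v\mid Av\ge0,\ Bv=0\}$ with dual cone $\mathcal K^\circ$, the generalized nonlinear complementarity problem (GNCP) asks for an $x$ with

$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad F(x)^\top G(x)=0. \tag{1.1}$$

The choice $F(x)=x$, $G(x)=Mx+q$, $\mathcal K=R^n_+$ gives the linear complementarity problem (LCP).

Li and Che [1] solved (1.1) by a smoothing Newton method of the type introduced by Qi et al. [2], with the nonmonotone line search of Zhang and Hager [3]. Its distinctive ingredient is a smoothing of the penalized Fischer-Burmeister function of Chen et al. [4]. They showed that the method is well defined under a positive definiteness condition, studied its accumulation points, and stated quadratic convergence at BD-regular solutions. They gave no iteration bound. For $P_0$ problems, qualitative convergence is known for regularization methods [5, 6] and has been reported for penalized smoothing functions [7]. This raises the question of whether the theory in [1] can be extended to $P_0$ problems with a useful bound on the number of iterations.

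Several bounds are known for related methods. Dai et al. [8] obtained polynomial complexity for a path-following smoothing Newton method for symmetric cone programs. For sufficient matrices, the results of E.-Nagy and Végh [9] and Ma et al. [10] give interior point bounds that are singly exponential in the input length. As for lower bounds, Murty [11] proved an exponential one for complementary pivoting. Dussault et al. [12] proved a linear one for a globalized Newton-min method. Allamigeon et al. [13, 14] proved exponential ones for interior point methods, on instances with exponentially long coefficients. We know of no earlier doubly exponential lower bound for a convergent LCP method.

In this paper, we show that the method of [1] drives its residual to zero on every $P_0$-LCP, and that its worst-case iteration count is

$$\Lambda^{\Theta(2^n)}. \tag{1.2}$$

Here the starting point is the origin, the target value of the merit function is $1$, and $\Lambda\ge n$ is a sufficiently large bound on $\|M\|_\infty$ and $\|q\|_\infty$. Thus the method can be far slower than enumeration of all $2^n$ complementary index sets. The hard instances are triangular and can be solved by substitution, so the difficulty lies in the method. They do not satisfy the positive definiteness condition of [1]. Under that condition we prove only a weaker lower bound, exponential in the input length (Example 5.2).

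The cause is the smoothed penalty. The zero set of the smoothing function $\phi(\epsilon,a,b)$ follows the parabola $b=a^2/(\alpha\epsilon^2)$ as $a\to-\infty$, so a chain of linear equations can square a number repeatedly. We prove that Newton-type steps advance along such a parabola only at a polynomial rate. Repeated squaring is the device in Khachiyan's example of semidefinite programs with huge solutions (see [15]). The idea of counting steps inside a curved neighborhood comes from lower bounds for interior point methods such as [13].

Section 2 collects preliminaries. Section 3 contains the level set and step estimates. In Section 4, we recall the algorithm and prove the lower and upper bounds. Section 5 gives explicit examples, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|M\|_\infty$ is the maximum absolute row sum, and $t_+=\max\{0,t\}$. Subscripts on $p,f,\phi$ denote partial derivatives. Iterations are counted in exact arithmetic.

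## 2. Preliminaries

*Definition 2.1.* A square matrix is a $P_0$-matrix if none of its principal minors is negative.

**Lemma 2.2** (see [16]). *Let $M$ be a $P_0$-matrix.*

(a) *For each $x\ne0$ there is an $i$ with $x_i\ne0$ and $x_i[Mx]_i\ge0$.*

(b) *If $D,E$ are nonnegative diagonal matrices, then $\det(D+EM)\ge\det D$.*

Part (b) follows by expanding the determinant in principal minors.

Fix $\alpha>0$. The smoothing function of [1] is $\phi=f+g$, where

$$f(\epsilon,a,b)=a+b-\sqrt{a^2+b^2+2\epsilon^2},\qquad g(\epsilon,a,b)=\alpha\,p(\epsilon,a)\,p(\epsilon,b),\qquad p(\epsilon,t)=\frac{t+\sqrt{t^2+4\epsilon^2}}2 .$$

It is symmetric in $a,b$, and $\phi(0,a,b)=0$ exactly when $a,b\ge0$ and $ab=0$. We measure the violation of the sign constraints by

$$v(a,b)=\max\{0,-a,-b\}.$$

Direct calculation gives the following facts.

**Lemma 2.3.** *Let $\epsilon>0$.*

(a) *The function $p$ is convex and positively homogeneous in $(\epsilon,t)$, and*

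$$p(\epsilon,t)p(\epsilon,-t)=\epsilon^2,\qquad t_+<p\le t_++\epsilon,\qquad 0<p_\epsilon\le1,\qquad p_t=\frac{p(\epsilon,t)}{\sqrt{t^2+4\epsilon^2}}=1-\frac{p(\epsilon,-t)}{\sqrt{t^2+4\epsilon^2}} .$$

(b) *The function $f$ is concave and positively homogeneous, and*

$$-4v(a,b)-2\epsilon\le f<\min\{a,b\},\qquad |f_\epsilon|\le\sqrt2,\qquad \frac{\epsilon^2}{a^2+b^2+2\epsilon^2}\le f_a<2,\qquad f_a+f_b\ge2-\sqrt2 .$$

(c) *$\phi_a\ge f_a>0$, and $\phi\to\pm\infty$ as $a\to\pm\infty$.*

With $z=(\epsilon,x,\lambda,\mu)$, the reformulation of (1.1) in [1] is

$$H(z)=\begin{pmatrix}\epsilon\\ \big(\phi(\epsilon,[AF(x)]_i,\lambda_i)\big)_i\\ BF(x)\\ G(x)-A^\top\lambda-B^\top\mu\end{pmatrix}=0,\qquad T(z)=\tfrac12\|H(z)\|^2. \tag{2.1}$$

For an LCP, $A=I$, and $B$ and $\mu$ are absent. We write

$$V(z)=\max_i v([AF(x)]_i,\lambda_i).$$

Let $\epsilon_0>0$ be the initial smoothing parameter, and put

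$$\kappa=\alpha\epsilon_0^2,\qquad R_0=10\epsilon_0(1+\alpha\epsilon_0)^2 .$$

Every $R\ge R_0$ satisfies

$$\epsilon_0\le R/10,\qquad \kappa\le R/40,\qquad R/\kappa\ge10(1+\alpha\epsilon_0). \tag{2.2}$$

Our lower bounds use only the following property of the iterates.

*Definition 2.4.* A sequence $\{z^k\}$ is *$R$-admissible* if $\epsilon_0\ge\epsilon^0\ge\epsilon^1\ge\cdots>0$ and, for all $k$,

$$\|H(z^k)\|_\infty\le R,\qquad \|H(z^k)+H'(z^k)(z^{k+1}-z^k)\|_\infty\le R. \tag{2.3}$$

Thus the residual and the linearized residual stay bounded. Inexact Newton, Levenberg-Marquardt, and trust region steps all satisfy (2.3) with $R=\|H(z^0)\|$, provided that they do not increase the norm of the linear model and keep $T$ below its initial value.

## 3. Level Set and Step Estimates

We first describe the level sets of $\phi$.

**Lemma 3.1.** *Let $\epsilon>0$, $|\phi(\epsilon,a,b)|\le R$, and $v=v(a,b)$.*

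(i) *If $a=-s<0$, then $\alpha\epsilon^2(b_++\epsilon)\ge s(s-R)$.*

(ii) *$g\le R+4v+2\epsilon$ and $\alpha\epsilon^2\max\{a,b\}\le(v+\epsilon)(R+4v+2\epsilon)$.*

(iii) *Suppose also that $\epsilon\le\epsilon_0$ and $R\ge R_0$. Then $\min\{a,b\}\le2R$. If $a=-s\le-4R$, then*

$$\alpha\epsilon^2b\ge s(s-2R),\qquad b\ge\frac{s^2}{2\kappa}\ge\frac{20s^2}{R}. \tag{3.1}$$

*In particular, $v\le4R+\sqrt{R|a-b|}$.*

*Proof.* We use the identity $g\,p(\epsilon,-a)=\alpha\epsilon^2p(\epsilon,b)$.

(i) We have $g=\phi-f\ge s-R$ and $p(\epsilon,s)>s$, while $p(\epsilon,b)\le b_++\epsilon$.

(ii) The bound on $g$ follows from Lemma 2.3(b). Then $\alpha\epsilon^2b\le g\,p(\epsilon,-a)\le g(v+\epsilon)$. The same holds for $a$ by symmetry.

(iii) If $u=\min\{a,b\}\ge0$, then $R\ge f(\epsilon,u,u)\ge(2-\sqrt2)u-\sqrt2\epsilon$. Hence $u\le2R$ by (2.2). The inequalities (3.1) follow from (i) and (2.2), since $\alpha\epsilon^3\le Rs$ and $s-2R\ge s/2$. Finally, if $v\ge4R$, then (3.1) gives $|a-b|\ge20v^2/R$. □

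The next lemma is the main estimate. Part (i) says that one step cannot go far around the corner of the complementarity set. Part (ii) limits the progress along the parabola.

**Lemma 3.2.** *Let $R\ge R_0$, $w=(\epsilon,a,b)$, and $w'=(\epsilon',a',b')$, with $0<\epsilon'\le\epsilon\le\epsilon_0$. Suppose that*

$$|\phi(w)|\le R,\qquad|\phi(w')|\le R,\qquad\phi(w)+\nabla\phi(w)^\top(w'-w)\le R .$$

*Put $v=v(a,b)$ and $v'=v(a',b')$.*

(i) *If $b\le a_+$, then $b'\le(8+4\alpha\epsilon_0)v'+16v+10R$.*

(ii) *In all cases, $\sqrt{v'}\le\sqrt v+8\sqrt R$.*

*Proof.* For a function $h$, write $Lh=h(w)+\nabla h(w)^\top(w'-w)$. If $h$ is positively homogeneous, then $Lh=\nabla h(w)^\top w'$. Unprimed quantities are evaluated at $w$. Let

$$P=p(\epsilon,a),\qquad Q=p(\epsilon,b),\qquad N=p(\epsilon,-a),\qquad\theta=p_t(\epsilon,b).$$

By Lemma 2.3(a), $LP\ge-v'$ and $LQ\ge\theta b'$.

(i) We may assume that $b'\ge2v'$. Since $b\le a_+$, we have $f_b\ge1-1/\sqrt2>1/4$. Hence

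$$Lf\ge b'/4-2v'-2\epsilon_0 .$$

Next, $Lg=\alpha(Q\,LP+P\,LQ)-g$. If $b\le0$, then $Q\le\epsilon_0$ and $LQ\ge0$. If $0<b\le a$, then $P\ge Q$ and $LQ\ge b'/2\ge v'$. In either case,

$$Lg\ge-\alpha\epsilon_0v'-g .$$

Adding these inequalities and using $L\phi\le R$, Lemma 3.1(ii), and (2.2) proves (i).

(ii) Write $t=v'$, and suppose that $\sqrt t>\sqrt v+8\sqrt R$. Then $t>v+64R$. By symmetry, assume that $a'=-t$. From (3.1) and (2.2),

$$b'\ge t^2/(2\kappa)\ge320(1+\alpha\epsilon_0)t .$$

This exceeds the bound in (i). Therefore $b>a_+$, so that $v=(-a)_+$ and $\theta\ge1/2$.

Concavity of $f$ and (3.1) give

$$Lf\ge f(w')\ge-t-\frac{t^2+2\epsilon'^2}{2b'}\ge-t-R .$$

Hence $Lg\le t+2R$. Put $\zeta=\epsilon'/\epsilon\in(0,1]$. Differentiating $g=\alpha\epsilon^2Q/N$, we obtain

$$Lg=g\left(2\zeta-1+\frac{LQ}{Q}-\frac{LN}{N}\right).$$

Convexity gives $LN\le N':=p(\epsilon',t)$. By (3.1), $\alpha\epsilon^2LQ\ge E\zeta^{-2}$, where $E=\theta t(t-2R)$. Multiplying $Lg\le t+2R$ by $N$ thus yields

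$$E\zeta^{-2}+(2\zeta-1)gN\le gN'+N(t+2R). \tag{3.2}$$

Here $v<N\le v+R$ and $N'\le t+R$. We distinguish two cases.

(1) Suppose that $v\le4R$. Then $g\le18R$ and $N\le5R$, so (3.2) implies

$$\tfrac12t(t-2R)\le23Rt+118R^2 .$$

This is impossible for $t>64R$.

(2) Suppose that $v>4R$. Then $a=-v$ and $b\ge20v^2/R$. Consequently,

$$g=\phi(w)+v+\left(\sqrt{v^2+b^2+2\epsilon^2}-b\right)\le v+2R,\qquad1-\theta\le\frac\epsilon b\le\frac Rv .$$

It follows that

$$E\ge(1-R/v)(v+64R)(v+62R)\ge(v+2R)(v+R)\ge gN .$$

The left side of (3.2) is therefore nonincreasing in $\zeta\in(0,1]$, and (3.2) also holds with $\zeta=1$. With $d=t-v$, this gives

$$t^2-2Rt-\frac Rvt^2\le E\le(v+2R)(d+R)+(v+R)(t+2R)\le v(2t-v)+5Rt .$$

Since $t^2-v(2t-v)=d^2$ and $(R/v)t^2\le d^2/4+2Rt$, we get $d^2\le12Rt$. But

$$d=(\sqrt t-\sqrt v)(\sqrt t+\sqrt v)>8\sqrt{Rt},$$

which is a contradiction. □

**Theorem 3.3.** *Let $F$ be affine, and let $\{z^k\}$ be $R$-admissible with $R\ge R_0$. Then*

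$$\sqrt{V(z^k)}\le\sqrt{V(z^0)}+8k\sqrt R .$$

*Proof.* Since $F$ is affine, (2.3) gives the hypotheses of Lemma 3.2 for each pair $([AF(x)]_i,\lambda_i)$ at each step. Apply part (ii) and sum over the steps. □

On the other hand, a short chain of linear equations can force $V$ to be very large.

**Lemma 3.4.** *Consider an LCP with $G_i(x)=\beta-x_{i-1}$ for $j<i\le n$. Let $R\ge R_0$, $0<\epsilon\le\epsilon_0$, and $\|H(z)\|_\infty\le R$. If $S=-\lambda_j\ge\max\{4R,\beta/2\}$, then*

$$V(z)\ge R\,(S/R)^{2^{n-j}} .$$

*Proof.* Suppose that $s=-\lambda_{i-1}\ge\max\{4R,\beta/2\}$. By (3.1) and symmetry, $x_{i-1}\ge20s^2/R$. Hence

$$-\lambda_i\ge x_{i-1}-\beta-R\ge s^2/R\ge s .$$

The claim follows by induction on $i$. □

## 4. Algorithm and Iteration Complexity

We now recall the method of [1].

*Algorithm 4.1.*

*Step 1.* Fix $\alpha,\epsilon_0>0$ and $\gamma,\delta\in(0,1)$ with $\gamma\epsilon_0<1$. Fix $\sigma\in(0,1/2)$ and $\eta_{\max}\in(0,1)$. Take any $z^0$ with $\epsilon^0=\epsilon_0$. Set $\bar\epsilon=(\epsilon_0,0)$, $C_0=T(z^0)$, $Q_0=1$, and $k=0$.

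*Step 2.* Set $\rho_k=\gamma\min\{1,T(z^0),\ldots,T(z^k)\}$, and solve

$$H(z^k)+H'(z^k)\Delta z^k=\rho_k\bar\epsilon. \tag{4.1}$$

*Step 3.* Let $\xi_k$ be the largest $\xi\in\{1,\delta,\delta^2,\ldots\}$ with

$$T(z^k+\xi\Delta z^k)\le[1-2\sigma(1-\gamma\epsilon_0)\xi]\,C_k. \tag{4.2}$$

*Step 4.* Set $z^{k+1}=z^k+\xi_k\Delta z^k$. Choose $\eta_k\in[0,\eta_{\max}]$, and set

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+T(z^{k+1})}{Q_{k+1}}.$$

Increase $k$ by one and return to Step 2.

Condition (4.2) is the form used in the proofs of [1]. The statement of the algorithm there has the step size inside the inner parentheses. Our lower bounds hold for either form.

By an *inexact variant* we mean any iteration that adds a term $(0,r^k)$ with $\|r^k\|\le\|H(z^k)\|$ to the right side of (4.1), and uses any $\xi_k\in(0,1]$ with $T(z^{k+1})\le T(z^0)$.

*Remark 4.2.* (i) In Algorithm 4.1, induction gives $T(z^k)\le C_k$, $C_{k+1}\le C_k$, and $Q_k\le1/(1-\eta_{\max})$. So the algorithm is one of its own inexact variants.

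(ii) In every inexact variant, $\epsilon^{k+1}=(1-\xi_k)\epsilon^k+\xi_k\rho_k\epsilon_0$, and $\rho_k$ is nonincreasing. Hence $0<\rho_k\epsilon_0\le\epsilon^{k+1}\le\epsilon^k$. If $t\in(0,1]$ and $T(z^j)>t$ for all $j<k$, then $\epsilon^k\ge\gamma\epsilon_0t$.

(iii) Every inexact variant is $R$-admissible for all $R\ge\|H(z^0)\|$. Indeed, the first component of the linearized residual is $\epsilon^{k+1}$. The others are convex combinations of components of $H(z^k)$ and $r^k$.

Our first family of LCPs is

$$G_1(x)=m,\qquad G_2(x)=1+x_1,\qquad G_i(x)=1-x_{i-1}\quad(3\le i\le n). \tag{4.3}$$

Its matrix is strictly lower triangular, and hence $P_0$. Forward substitution shows that $x^*=0$ is the only solution, with $\lambda^*=q=(m,1,\ldots,1)^\top$. In the following, we put

$$Y=m^{2^{n-8}},\qquad R_1=\max\{2,\ R_0,\ \epsilon_0+|\phi(\epsilon_0,-1,-2)|\}.$$

**Theorem 4.3.** *There is $m_0=m_0(\alpha,\gamma,\epsilon_0)$ with the following property. Let $m\ge m_0$ and $n\ge8$. Apply Algorithm 4.1, or any inexact variant, to (4.3) from any starting point with $\|(x^0,\lambda^0)\|_\infty\le Y$. Then $T(z^k)>1$ for all $k\le Y$.*

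*Proof.* Suppose that $k$ is the first index with $T(z^k)\le1$. By Remark 4.2(ii), $\epsilon^k\ge\gamma\epsilon_0$. We drop the superscript $k$.

We have $\|H(z)\|<2$, so $\epsilon<2$ and $\lambda_1\ge m-2>0$. Lemma 3.1(ii), with $v=(-x_1)_+$, gives

$$\alpha\gamma^2\epsilon_0^2(m-2)\le(v+2)(4v+6)\le4(v+2)^2 .$$

For large $m$, therefore,

$$-\lambda_2\ge v-3\ge R_1m^{1/4}\ge4R_1 .$$

Lemma 3.4 with $j=2$, $\beta=1$, and $R=R_1$ yields

$$V(z^k)\ge m^{2^{n-4}}=Y^{16}.$$

At the starting point, $V(z^0)\le Y$. Since $Y\ge m$, we also have $\|H(z^0)\|\le c\sqrt n\,Y^2$, where $c$ depends only on $\alpha$ and $\epsilon_0$. For large $m_0$ we have $\sqrt n\le Y$, and so $R=Y^4$ exceeds both $R_0$ and $\|H(z^0)\|$. Remark 4.2(iii) and Theorem 3.3 now give

$$Y^8\le\sqrt Y+8kY^2 .$$

Hence $k>Y$. □

This proof uses the rule that keeps $\epsilon\ge\gamma\epsilon_0$ while $T>1$. To show that another rule cannot remove the difficulty, we use the LCP

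$$\begin{aligned}&G_1(x)=x_1-1,\qquad G_2(x)=x_2+2mx_1,\qquad G_3(x)=2x_2+2mx_1-m,\\&G_i(x)=m-x_{i-1}\quad(4\le i\le n).\end{aligned} \tag{4.4}$$

Its matrix is lower triangular with diagonal $(1,1,0,\ldots,0)$, and hence $P_0$. Its only solution is $x^*=(1,0,\ldots,0)^\top$, with $\lambda^*=(0,2m,m,\ldots,m)^\top$.

**Theorem 4.4.** *Let $R\ge R_1$. There is $m_1=m_1(\alpha,\epsilon_0,R)$ such that the following holds for (4.4) whenever $m\ge m_1$ and $n\ge8$.*

(i) *There is a point $z^0$ with $\epsilon^0=\epsilon_0$, $x^0_1=-1$, $\|H(z^0)\|\le R_1$, $V(z^0)\le m$, and $\|(x^0,\lambda^0)\|_\infty\le3m$.*

(ii) *Every $R$-admissible sequence with $x_1^0\le-1$ and $V(z^0)\le m$ satisfies $\|x^k-x^*\|>1/2$ for all $k\le Y$.*

*Proof.* Below, $c$ denotes constants that depend only on $\alpha,\epsilon_0,R$, and $m$ is large.

(i) Take $x_1=-1$ and $\lambda=G(x)$. Choose $x_2,\ldots,x_n$ successively so that $\phi(\epsilon_0,x_i,\lambda_i)=0$. This is possible by Lemma 2.3(c) and the intermediate value theorem. Then $\|H\|\le R_1$.

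Since $\lambda_2=x_2-2m$, Lemma 3.1(iii) gives $|\lambda_2|\le c\sqrt m$. Hence $\lambda_3=m+2\lambda_2\in[m/2,2m]$. Whenever $\lambda_i\in[m/2,2m]$, the same lemma gives $|x_i|\le c\sqrt m$, with $c$ independent of $i$. Thus $\lambda_{i+1}=m-x_i\in[m/2,2m]$. This proves (i).

(ii) Consider any iterate. If $x_1\le-4R$, then (3.1) gives $\lambda_1>0$, contradicting $\lambda_1\le x_1-1+R$. Also, $\min\{x_1,\lambda_1\}\le2R$ implies $x_1\le3R+1$. Hence $|x_1|\le4R$. Since

$$|\lambda_2-x_2-2mx_1|\le R, \tag{4.5}$$

Lemma 3.1(iii) shows that $v(x_2,\lambda_2)\le c\sqrt m$ at every iterate.

Suppose that $\|x^k-x^*\|\le1/2$. Then $x_1^k\ge1/2$. By (4.5), $\lambda_2^0<x_2^0$ and $\lambda_2^k>x_2^k$. Let $j\le k$ be the first index with $\lambda_2^j\ge x_2^j$. Applying Lemma 3.2(i) to the step from $j-1$ to $j$, we get

$$x_2^j\le\lambda_2^j\le c\sqrt m .$$

Since $G_3=x_2+G_2-m$, it follows that

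$$\lambda_3^j\le x_2^j+\lambda_2^j-m+2R\le-m/2 .$$

Lemma 3.4 with $\beta=m$ gives $V(z^j)\ge R(m/2R)^{2^{n-3}}\ge Y^{16}$. By Theorem 3.3,

$$Y^8\le\sqrt m+8j\sqrt R .$$

Thus $k\ge j>Y$. □

We turn to the upper bound. Besides Algorithm 4.1, we treat its *regularized version*, in which $G(x)$ is replaced by $G(x)+\epsilon x$ in (2.1). This is the Tikhonov term used in [5, 6]. Remark 4.2(i) and (ii) apply to it without change.

**Theorem 4.5.** *Let $M$ be an $n\times n$ $P_0$-matrix. Suppose that $\|M\|_\infty$, $\|q\|_\infty$, and $\|(x^0,\lambda^0)\|_\infty$ are at most $\Lambda$. Let $\tau\in(0,1]$ and $\Gamma=\max\{2,n,\Lambda,1/\tau\}$. There is a constant $c$, depending only on the parameters in Step 1, such that the following holds.*

(i) *Algorithm 4.1 is well defined and reaches $\|H(z^k)\|\le\tau$ within $\Gamma^{c2^n}$ iterations.*

(ii) *The regularized version is well defined, and its own residual reaches $\tau$ within $\Gamma^{cn}$ iterations.*

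*In both cases, $T(z^k)\to0$.*

*Proof.* Put $\nu=0$ and $\Omega=\Gamma^{2^n}$ in case (i). Put $\nu=1$ and $\Omega=\Gamma^n$ in case (ii). The constant $c$ may increase from line to line.

Consider an iterate $z=z^k$ such that $\|H(z^j)\|>\tau$ for all $j\le k$. By Remark 4.2,

$$\|H(z)\|\le\Gamma^c,\qquad\epsilon_0\ge\epsilon\ge\rho_k\epsilon_0\ge\Gamma^{-c}.$$

(1) *The size of $z$.* Lemma 3.1(i) for $x_i<0$ and Lemma 3.1(ii) for $x_i>0$ give the first of the following bounds. The second follows by symmetry:

$$|x_i|\le\Gamma^c\big(1+(-\operatorname{sgn}(x_i)\lambda_i)_+\big)^2,\qquad|\lambda_i|\le\Gamma^c(1+|x_i|)^2. \tag{4.6}$$

Let $t_1\ge\cdots\ge t_n$ be the numbers $|x_i|$ in decreasing order, and put $t_{n+1}=0$. If $t_j>0$, apply Lemma 2.2(a) to the principal submatrix indexed by the $j$ largest entries. We obtain an $i$ with $|x_i|\ge t_j$ and

$$-\operatorname{sgn}(x_i)\lambda_i\le\Gamma^c(1+t_{j+1})-\nu\epsilon|x_i|. \tag{4.7}$$

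If $\nu=0$, then (4.6) and (4.7) give $1+t_j\le\Gamma^c(1+t_{j+1})^2$. Hence $1+t_j\le\Gamma^{c2^{n-j+1}}$, and

$$\prod_i(1+|x_i|)\le\Omega^c. \tag{4.8}$$

If $\nu=1$, use (4.6) when the left side of (4.7) is nonpositive, and use (4.7) otherwise. This gives $1+t_j\le\Gamma^c(1+t_{j+1})$. In both cases, $\|z\|\le\Omega^c$.

(2) *The Newton direction.* Let $D_a,D_b$ be the positive diagonal matrices formed by $\phi_a,\phi_b$ at the points $(\epsilon,x_i,\lambda_i)$. Eliminating $\Delta\epsilon$ and $\Delta\lambda$ from (4.1) leaves the matrix

$$D_a+D_b(M+\nu\epsilon I)=(D_a+D_b)J,\qquad J=W+(I-W)(M+\nu\epsilon I),$$

where $W=(D_a+D_b)^{-1}D_a=\operatorname{diag}(\omega_i)$. By Lemma 2.3 and (4.6),

$$\phi_a\ge\Gamma^{-c}(1+|x_i|)^{-4},\qquad2-\sqrt2\le\phi_a+\phi_b\le\Gamma^c(1+|x_i|)^2 .$$

Thus $\omega_i\ge\Gamma^{-c}(1+|x_i|)^{-6}$. Lemma 2.2(b) gives

$$\det J\ge\prod_i\big(\omega_i+\nu\epsilon(1-\omega_i)\big)\ge\Omega^{-c}.$$

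For $\nu=0$, the last inequality uses (4.8). For $\nu=1$, each factor is at least $\min\{1,\epsilon\}$. The rows of $J$ have norm at most $\Gamma^c$, so its cofactors are at most $\Gamma^{cn}$ in absolute value. The entries of $H'(z)$ are bounded by $\Omega^c$. Therefore (4.1) has a unique solution, and $\|\Delta z\|\le\Omega^c$.

(3) *The step size.* From (4.1) and $\rho_k\le\gamma\sqrt{T(z)}$,

$$\nabla T(z)^\top\Delta z=-2T(z)+\rho_k\epsilon_0\epsilon\le-2(1-\gamma\epsilon_0)T(z).$$

On the segment from $z$ to $z+\Delta z$, the smoothing parameter is at least $\Gamma^{-c}$, and all points have norm at most $\Omega^c$. Hence the Hessian of $T$ is bounded there by $\Omega^c$, and

$$T(z+\xi\Delta z)\le[1-2(1-\gamma\epsilon_0)\xi]\,T(z)+\Omega^c\xi^2\qquad(0\le\xi\le1).$$

Since $\tau^2/2<T(z)\le C_k$, condition (4.2) holds for all $\xi\le\Omega^{-c}$. After increasing $c$, we have $\xi_k\ge\Omega^{-c}$. Step 4 now gives

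$$C_{k+1}\le\big[1-2\sigma(1-\gamma\epsilon_0)(1-\eta_{\max})\xi_k\big]C_k\le(1-\Omega^{-c})C_k .$$

As $C_0\le\Gamma^c$ and $C_k>\tau^2/2$, we conclude that $k\le\Omega^c$.

Every iterate has $T(z^k)>0$, and $\tau$ is arbitrary. So the algorithm is well defined for all $k$, and $\liminf T(z^k)=0$. Moreover,

$$0\le C_k-T(z^{k+1})=Q_{k+1}(C_k-C_{k+1})\to0 .$$

Hence $T(z^k)$ has the same limit as $C_k$, and this limit is zero. □

Theorem 4.5 bounds residuals and does not assert that the LCP has a solution. Together with Theorem 4.3 for $m=\Lambda$, it proves (1.2).

**Corollary 4.6.** *Let $n\ge8$ and $\Lambda\ge\max\{n,m_0\}$. Consider all $P_0$-LCPs with $n$ variables and $\|M\|_\infty,\|q\|_\infty\le\Lambda$. The worst-case number of iterations that Algorithm 4.1 needs to reach $T\le1$ from $x^0=\lambda^0=0$ lies between $\Lambda^{2^{n-8}}$ and $\Lambda^{c2^n}$, where $c$ depends only on the parameters in Step 1.*

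Finally, we show that the hard instances enjoy the convergence properties sought in [1].

**Theorem 4.7.** *On (4.3) and (4.4), with $m>0$, Algorithm 4.1 converges Q-quadratically to $z^*=(0,x^*,\lambda^*)$ from every starting point.*

*Proof.* By Theorem 4.5, $H(z^k)\to0$. Suppose that $x^k_j\to x_j^*$ for all $j<i$. Then $\lambda_i^k=M_{ii}x_i^k+\beta_k$, where $\beta_k\to\beta^*=\lambda_i^*-M_{ii}x_i^*$. The increasing functions $t\mapsto\phi(\epsilon^k,t,M_{ii}t+\beta_k)$ converge pointwise to $t\mapsto\phi(0,t,M_{ii}t+\beta^*)$. This limit is negative for $t<x_i^*$ and positive for $t>x_i^*$. Hence $x_i^k\to x_i^*$. By induction, $z^k\to z^*$.

The matrix $D_a+D_bM$ is lower triangular. If $M_{ii}=1$, its $i$th diagonal entry is at least $2-\sqrt2$. If $M_{ii}=0$, then $x_i^*=0<\lambda_i^*$, and this entry is at least $f_a$, which tends to $1$. Thus $H'(z^k)^{-1}$ is bounded.

The mapping $H$ is strongly semismooth [1, Lemma 2.8], and $\rho_k=O(\|z^k-z^*\|^2)$. As in [2], it follows that

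$$\|z^k+\Delta z^k-z^*\|=O(\|z^k-z^*\|^2),\qquad\|z^k-z^*\|=O(\|H(z^k)\|).$$

Therefore $T(z^k+\Delta z^k)=O(T(z^k)^2)$, and (4.2) eventually accepts $\xi=1$. □

## 5. Explicit Examples

The bounds in this section are proved, and do not come from computer runs.

*Example 5.1.* Take the parameters used in the experiments of [1]:

$$\alpha=0.01,\qquad\epsilon_0=2.25,\qquad\sigma=0.29,\qquad\gamma=0.02,\qquad\delta=0.2 .$$

Consider (4.3) with $m=10^8$ and $n\le12$. Start from $x^0=0$, which is the solution, and from any $\lambda^0$ with $0\le\lambda^0\le q$. Then $V(z^0)=0$, and the iterates are $R$-admissible with $R=1.21\times10^8$.

At the first iterate with $T\le1$, we have $0.045\le\epsilon\le\sqrt2$ and $\|H\|<1.5$. Lemma 3.1(ii) gives $2024\le4(v+1.5)^2$ for $v=(-x_1)_+$. Hence $s_2>18$, where $s_i=-\lambda_i$. Lemma 3.1(i) then gives

$$s_{i+1}\ge50s_i(s_i-1.5)-4\ge25s_i^2\qquad(2\le i<n).$$

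Therefore $V\ge400^{2^{n-2}}/25$. By Theorem 3.3, the index of this iterate is at least $20^{2^{n-2}}/(5\times10^5)$. Table 1 lists the resulting bounds.

Table 1: Lower bounds for Example 5.1.

| $n$ | Iterations needed to reach $T\le1$ |
|---|---|
| 6 | $>10^{15}$ |
| 8 | $>10^{77}$ |
| 10 | $>10^{327}$ |
| 12 | $>10^{1326}$ |

*Example 5.2.* Let $\mathcal K=R\times R_+$, so that $A=(0,1)$ and $B$ is absent. For an integer $m\ge1$, let

$$F(x)=(m^2x_1,\ x_2)^\top,\qquad G(x)=(x_1-1,\ x_2+mx_1)^\top .$$

Both $\nabla F\nabla G^\top$ and $\nabla F^{-1}\nabla G$ are positive definite, as required in [1]. The unique solution is $(1,0)^\top$. Fix any parameters, and start Algorithm 4.1 from $x^0=0$, $\lambda^0=0$. Then $V(z^0)=0$, and $\|H(z^0)\|$ does not depend on $m$.

At the first iterate with $\|H\|\le1/2$, we have $\epsilon\ge\gamma\epsilon_0/8$, $x_1\ge1/2$, and $\lambda-x_2\ge(m-1)/2$. With $v=v(x_2,\lambda)$, Lemma 3.1(ii) gives

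$$\alpha\left(\frac{\gamma\epsilon_0}8\right)^2\left(\frac{m-1}2-v\right)\le\left(v+\frac12\right)\left(4v+\frac32\right).$$

For large $m$, therefore, $v$ is at least a constant multiple of $\sqrt m$. By Theorem 3.3, at least a constant multiple of $m^{1/4}$ iterations is needed. Since the input has length $O(\log m)$, the method is not polynomial even under the hypotheses of [1].

## 6. Conclusion

The smoothing Newton method of [1] drives its residual to zero on every $P_0$-LCP, but its worst-case iteration count is doubly exponential in the dimension. The lower bound holds on problems with a unique, strictly complementary solution, to which the method converges quadratically. It applies to every iteration on the same smoothed system that keeps the residual and the linearized residual bounded and the smoothing parameter positive and nonincreasing. A better linear solver or line search within this class therefore cannot remove it. Changing the system does help: adding $\epsilon x$ to $G$ gives a singly exponential bound for reducing the residual.
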